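# Minimum Training Time of UAV-Assisted Federated Edge Learning: A Square-Root Law for Interleaving Sensing and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning (FEEL) with unmanned aerial vehicles (UAVs), positions that are good for sensing are often bad for uploading. Existing designs fix a learning algorithm and optimize the deployment against an upper bound on its error, which leaves the least achievable training time unknown. We determine this time, up to logarithmic factors, for synchronous first-order training of smooth strongly convex models to high accuracy. The minimum is over all adaptive trajectories, batch sizes and learning algorithms, and over the bandwidth split. With $K$ UAVs and condition number $\kappa$, the answer follows a square-root law: at every scale $b$ above its storage capacity, a UAV must alternate about $\sqrt{\kappa/(Kb)}$ times between sensing $b$ samples and communicating. A new multiscale accelerated algorithm shows that these requirements are jointly sufficient. For Lipschitz convex losses, we also determine the minimax error of every prescribed sensing schedule, up to logarithmic factors, by a shortest-path formula. A flight of nested excursions attains the minimum time, whereas hovering, and any plan with a bounded number of sensing positions, can be polynomially slower.

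**Index Terms:** Federated edge learning, UAV deployment, integrated sensing, computation, and communication, minimax complexity.

## I. Introduction

### A. Motivations

Tang *et al.* [1] formulated a basic design problem for FEEL with UAVs that sense their own training data. Near its target, a UAV senses reliably but uploads slowly. Near the server, the opposite holds. They choose hovering positions, batch sizes and bandwidths to minimize the training time predicted by a convergence bound for stochastic gradient descent.

Three questions remain. *First, how finely must sensing and communication be interleaved?* Standard algorithms use a fresh batch in every round, which is what forces a compromise position. *Second, what is onboard storage worth?* A UAV can carry samples toward the server, but only a limited number. *Third, what is the least training time of any design?* Optimizing an upper bound for one algorithm cannot answer this.

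### B. Contributions

Our results are as follows.

- **Acceleration with rare large batches.** We give an accelerated algorithm that needs only about $4^j$ samples, across the fleet, in each window of $2^j$ rounds. The samples may arrive anywhere in the window (Theorem 1 and Lemma 1).
- **Minimax error of every schedule.** For Lipschitz convex losses, the best error under any prescribed batch sizes is $\tilde\Theta(1/\Lambda)$, where $\Lambda$ is an explicit shortest-path length (Theorem 2). In particular, $J$ sensing trips with storage $m$ can make full statistical use of $J^2m$ samples per UAV.
- **Minimum training time.** Up to logarithmic factors, the optimum over all policies equals the value of a finite-dimensional problem (Theorem 3). The sensing probability and upload time may be arbitrary functions of position.
- **Consequences for deployment.** Equalizing the sensing probabilities brings no benefit to an optimal algorithm. On some geometries the minimum time is $\tilde\Theta(\kappa^{1/2})$, while every hovering design needs $\tilde\Omega(\kappa^{5/6})$.

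Section II reviews earlier work and Section III gives the model. Section IV analyzes sensing schedules and formulates the design problem. Section V determines the minimum time, and Section VI compares it with baseline schemes. Section VII concludes. Logarithms are to base 2, tildes hide logarithmic factors, and $c,C$ are positive absolute constants.

## II. Related Works

Joint allocation of sensing, computation and communication for FEEL was studied in [2] and combined with UAV placement in [1]. Later work adds trajectory design [3] and over-the-air aggregation [4]. These studies optimize resources for a specified training algorithm.

In optimization theory, accelerated stochastic methods attain optimal rates with regularly arriving batches [5]. Lower bounds are known for heterogeneous local functions [6], oracle dependency graphs [7], intermittent communication [8], sample reuse under interpolation [9], and workers of different speeds [10].

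The closest results concern storage. Minibatch-prox [11] processes $n$ samples in about $n/(Km)$ refills of the machines' memories. For finite sums, Lee *et al.* [12] obtain upper and lower round bounds of order $\sqrt{\kappa/m}$ with $m$ functions per machine. Thus a square root at a *single* scale is already known. *We identify the requirement at all scales, show that one algorithm meets it on any schedule, and prove that adaptive flight cannot avoid it.*

Our algorithm builds on streaming variance reduction [13], the anchoring momentum of Katyusha [14], nested gradient estimators from nonconvex optimization [15], and the primal-dual view of acceleration [16]. Our lower bounds build on chains split between machines [6], random rotations [17], and chains revealed by rare samples [8], [18].

## III. System Model

### A. Learning Model

A server and $K\ge2$ UAVs minimize
$$F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad F_k(w)=\mathbb E_{\xi\sim\mathcal P_k}f(w;\xi),\qquad w\in\mathbb R^d .$$
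Each round has three steps.

1. **Broadcasting.** The server sends a message to all UAVs. As in [1], this takes no time.
2. **Sensing and computing.** Using its own information, each UAV makes sensing attempts and queries in any order. A query returns the value and a (sub)gradient of $f(\cdot;\xi)$ at a chosen point, for a sample $\xi$ that the UAV holds.
3. **Uploading.** Every UAV sends one message. The round ends when all messages have arrived.

Samples stay onboard and are accessible only through queries. A UAV holds at most $m\ge16K$ samples at a time, and discarded samples are lost. Our lower bounds allow unlimited other memory and messages of any size. Our algorithms upload one vector per round.

### B. UAV-Server Communication Model

UAV $k$ has a dedicated bandwidth $B_k$, with $\sum_kB_k=B_c$. An upload from position $u$ takes time $U_k(u,B_k)\in(0,\infty]$. In [1], this is the gradient size divided by the uplink rate. An upload made in motion takes at least $U_k(u,B_k)$ for some position $u$ visited during it.

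### C. UAV-Target Sensing Model

UAV $k$ may fly at any time, at speed at most $V$, within a convex region. A sensing attempt begun at $u$ takes time $T_0$. It succeeds independently with probability $q_k(u)$, and then yields an independent sample from $\mathcal P_k$.

The function $q_k$ is arbitrary. The elevation threshold of [1] corresponds to setting $q_k=0$ outside a cone. Unlike [1], we draw sensing success per attempt rather than per round, and every UAV uploads in every round.

Define the time to fetch $b$ samples from $u$ as
$$\tau_k(u,b)=\inf_{u'}\left\{\frac{\|u'-u\|}{V}+\frac{bT_0}{q_k(u')}\right\}.\tag{1}$$
If $V=0$, only $u'=u$ is allowed.

### D. Training Time

A query takes time $T_1\in(0,T_0]$. The parameters of [1] give $T_1=T_0/10$.

A *policy* specifies the bandwidths, the initial positions, and arbitrary randomized adaptive rules for everything else. Storage is initially empty. Let $T^*$ be the infimum of deadlines by which, in every dimension, some policy gives the server a model $\hat w$ with $\mathbb EF(\hat w)-F(w_*)\le\epsilon$ on every instance satisfying the assumptions below.

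## IV. Problem Formulation

### A. Assumptions

**Assumption 1** (Smoothness). Each $f(\cdot;\xi)$ is convex and $L$-smooth.

**Assumption 2** (Strong convexity). Each $F_k$ is $\mu$-strongly convex. We write $\kappa=L/\mu$ and $w_*=\arg\min F$.

**Assumption 3** (Variance and initial gap). Under $\mathcal P_k$, the variance of $\nabla f(w;\xi)$ is at most $\sigma_k^2$ for every $w$. Also, $F(0)-F(w_*)\le\Delta$.

Compared with [1], Assumption 1 applies to individual losses, and no bound on heterogeneity is needed.

### B. Theoretical Results

Set $\lambda=18\sqrt\kappa$. Let $h\ge1$ be the least integer with $N:=2^h\ge16\lambda h$. An epoch consists of $N$ *ticks*, each of which uses one upload.

For $0\le j<h$, the *edges of level $j$* are the pairs $(s-2^j,s)$ with $2^j\mid s$ and $0<s\le N$. Each level forms a path from $0$ to $N$. Let $P(t)$ be the set of left endpoints of edges ending at $t$.

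Define
$$\pi_0(t)=t,\qquad \pi_j(t)=2^j\max\{0,\lfloor t/2^j\rfloor-1\}\quad(1\le j\le h).$$
Let $W(t)$ consist, for each $j<h$, of the level-$j$ edges between $\pi_{j+1}(t)$ and $\pi_j(t)$. These edges form a path from $0$ to $t$. If $W(t)$ contains a level-$j$ edge ending at $s$, then
$$s\le t<s+4\cdot2^j,\qquad\text{and}\qquad t\ge s+2^j\ \text{ if }j\ge1.\tag{2}$$
Long edges are therefore needed only after a proportionally long delay.

> **Algorithm 1: One epoch of multiscale acceleration**
>
> **Input:** $x_0$ and an estimate $\hat g_0$ of $\nabla F(x_0)$. Set $z_{-1}=z_0=x_0$.
>
> For a level-$j$ edge $I=(s',s)$, each UAV averages $\nabla f(x_s;\xi)-\nabla f(x_{s'};\xi)$ over $b_j=\lceil4^j/K\rceil$ samples that were unqueried when $x_s$ was broadcast. Let $\hat d_I$ be the mean of these $K$ averages.
>
> For $t=1,\dots,N$, compute
> $$x_t=\frac{2z_{t-1}-z_{t-2}+\lambda\sum_{s\in P(t)}x_s}{1+\lambda|P(t)|},\qquad \hat g_t=\hat g_0+\sum_{I\in W(t)}\hat d_I,$$
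> $$z_t=\arg\min_z\Big\{\langle\hat g_t,z\rangle+\frac\mu{16}\|z-x_0\|^2+\frac{\mu\lambda}2\sum_{s\in P(t)}\|z-z_s\|^2\Big\}.$$
>
> **Output:** $\bar x=\frac1N\sum_{t=1}^Nx_t$.

In tick $t$, the server broadcasts $x_t$ and each UAV uploads its share of $\hat g_t$. Each node stores $O(h)$ vectors.

**Theorem 1.** *Under Assumptions 1–3, let $v=\mathbb E\|\hat g_0-\nabla F(x_0)\|^2$. Then*
$$\mathbb EF(\bar x)-F(w_*)\le\frac14\big(F(x_0)-F(w_*)\big)+\frac{4v}\mu .$$

*Proof.* See Appendix A. ∎

Next we give a condition under which the samples can be supplied. A *level-$j$ request* asks each UAV for $b_j$ unqueried samples. At most one is made at each tick divisible by $2^j$. Let $j_0$ be the largest integer with $4^{j_0}\le Km/16$.

**Lemma 1.** *Suppose each UAV starts with $m$ unqueried samples. Suppose also that, for each $j\ge j_0$, it senses at least $64\cdot4^j/K$ samples in every window of ticks $(s,s+2^j]$ of the run with $2^j\mid s$. Then requests of level $j\le j_0$ can be served immediately, and those of level $j>j_0$ within $2^j$ ticks. By (2), this suffices for Algorithm 1.*

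*Proof.* See Appendix A. ∎

This supply condition leads to a characterization of all schedules. Suppose that UAV $k$ starts with $m$ samples and receives exactly $\delta_{k,r}$ new ones in round $r=1,\dots,R$. For $s<t$, define
$$\operatorname{cost}(s,t)=\min\Big\{t-s,\ \min_k\sqrt{K\big(m+\textstyle\sum_{s<r<t}\delta_{k,r}\big)}\Big\}.$$
The *effective length* of the schedule is
$$\Lambda=\min_{0=r_0<r_1<\dots<r_\ell=R}\ \sum_{i=1}^{\ell}\operatorname{cost}(r_{i-1},r_i).\tag{3}$$

For the next theorem only, replace Assumptions 1–3 by the following: each loss is convex and $G(\xi)$-Lipschitz, with $\frac1K\sum_k\mathbb E_{\mathcal P_k}G(\xi)^2\le G^2$. Let $\mathcal E^*$ be the best worst-case guarantee on $\mathbb EF(\hat w)-\min_{\|w\|\le D}F(w)$ that is achievable in all dimensions. Any finite query budget independent of the dimension is allowed.

**Theorem 2.** *For every schedule,*
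$$\frac{c\,GD}{\Lambda\log(2\Lambda)}\le\mathcal E^*\le\frac{C\,GD\log^2(2\Lambda)}{\Lambda}.$$

*Proof.* See Appendices B and C. ∎

**Remark 1. The value of sensing trips is quadratic in their number.** Suppose each UAV senses $Jm$ samples in the first of every $g=\lceil\sqrt{Km}\rceil$ rounds, with $R=Jg$. If $i\le J$ sensing rounds lie strictly between $s$ and $t$, then $t-s\le(i+1)g$. Hence
$$\sqrt{Km(1+iJ)}\ge\sqrt{Km(1+i^2)}\ge(t-s)/2,$$
and $\Lambda\ge Jg/2$. The error is $\tilde O(GD/\sqrt{KJ^2m})$, the statistical rate for all $KJ^2m$ samples. If the same samples all arrive in round 1, then $\Lambda\le1+\sqrt{Km}$.

### C. Problem Formulation

The design variables are a position $u_k$ for uploading, a bandwidth $B_k$, and a sample size $n_k>0$ for each UAV:
$$\textbf{P1:}\quad \mathcal T=\inf_{\{u_k,B_k,n_k\}}\ \max_k\ \max\left\{\sqrt\kappa\,U_k(u_k,B_k),\ \ \sup_{m\le b\le\kappa/K}\sqrt{\frac{\kappa}{Kb}}\ \tau_k(u_k,b),\ \ \tau_k(u_k,n_k)\right\}$$
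$$\text{s.t.}\qquad\sum_kB_k=B_c,\qquad\sum_k\frac{\sigma_k^2}{n_k}\le K^2\mu\epsilon .$$
The first term is the cost of communication, and the third is the cost of statistical accuracy. The middle term is the cost of interleaving the two. It is omitted when $m>\kappa/K$.

## V. Training Time Minimization

**Theorem 3.** *Suppose that $\kappa\ge16K^2$ and*
$$\epsilon\le\min\Big\{\frac\Delta{20},\ \min_k\frac{\sigma_k^2}{10KL}\Big\}.\tag{4}$$
*Then, for all sensing functions $q_k$, upload times $U_k$ and speeds $V\ge0$,*
$$\frac{c\,\mathcal T}{\log\kappa}\le T^*\le C\,\mathcal T\log^2\kappa\,\log\frac\Delta\epsilon .$$

*Proof.* See Appendices B and D. ∎

Condition (4) implies that every feasible point of P1 has $n_k\ge\kappa/K$.

The following plan attains the upper bound. In an *excursion for $b$ samples*, UAV $k$ flies from $u_k$ to a near-minimizer of (1), senses until it has obtained $b$ samples, and returns.

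> **Algorithm 2: Nested excursions**
>
> Take a near-optimal point of P1, and repeat the following epoch $O(\log(\Delta/\epsilon))$ times, starting from the model $0$.
>
> 1. Make an excursion for $\lceil16n_k\rceil+m$ samples. Use the first $\lceil16n_k\rceil$ to form $\hat g_0$, and store the rest.
> 2. Run Algorithm 1, uploading from $u_k$. In tick $t$, let $2^j$ be the largest power of two dividing $t$. If $j\ge j_0$, first make an excursion for $\lceil64\cdot4^j/K\rceil$ samples.

**Remark 2. Each scale has its own sensing position.** Frequent small batches are fetched nearby, even if sensing is poor there. Rare large batches justify a longer flight.

## VI. Comparison With Baseline Schemes

Throughout this section, the hypotheses of Theorem 3 are in force.

**Corollary 1** (Hovering). *For $V=0$, the minimum training time is, up to the factors in Theorem 3,*
$$\inf_{\{u_k,B_k\}}\max\Big\{\sqrt\kappa\max_kU_k(u_k,B_k),\ \frac{T_0}{K^2\mu\epsilon}\sum_k\frac{\sigma_k^2}{q_k(u_k)}\Big\}.$$

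*Proof.* Here $\tau_k(u,b)=bT_0/q_k(u)$. Since $n_k\ge\kappa/K$, the third term of P1 dominates the middle one. The optimal $n_k$ are proportional to $q_k(u_k)$. ∎

The probabilities enter only through $\sum_k\sigma_k^2/q_k$. Requiring them to be equal, as [1] does for its averaging rule, can only increase this value.

**Corollary 2** (Two sites). *Suppose each UAV can upload only at a base, in time $U$, and can sense only at one site, with probability $q_k$. Let the flight between them take time $T_f$. Then*
$$T^*=\tilde\Theta\Big(\sqrt\kappa\,U+\Big(1+\sqrt{\frac\kappa{Km}}\Big)T_f+\frac{T_0}{K^2\mu\epsilon}\sum_k\frac{\sigma_k^2}{q_k}\Big).$$

*Proof.* Substitute $\tau_k=T_f+bT_0/q_k$ into P1 and argue as in Corollary 1. ∎

Carrying every sample to the base would instead take $n_k/m$ flights, a number proportional to $1/\epsilon$.

**Corollary 3** (Many scales are needed). *There are geometries with $T^*=\tilde\Theta(\kappa^{1/2})$ in which hovering needs time $\tilde\Omega(\kappa^{5/6})$. In the same geometries, every policy with at most $\ell$ fixed sensing positions per UAV needs time $\tilde\Omega(\kappa^{1/2+1/(4\ell)})$.*

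*Proof.* Take $K=2$, $m=32$, $\Delta=20\epsilon$, $\sigma_k^2=20L\epsilon$, $V=1$ and $T_0=\kappa^{-1/2}$. Positions are $u\in[1,\sqrt\kappa]$, with upload time $u^2$ and $q_k(u)=u/\sqrt\kappa$.

Then $\tau_k(1,b)\le2\sqrt b$ for $1\le b\le\kappa$. Taking $u_k=1$ and $n_k=10\kappa$ shows that $\mathcal T=\Theta(\sqrt\kappa)$. With $V=0$, the value is at least $\min_u\max\{\sqrt\kappa u^2,\kappa/u\}\ge\kappa^{5/6}$.

For the last claim, set $q_k=0$ outside the $\ell$ positions, and consider a feasible point of P1 with value $\rho\sqrt\kappa$. Then $1\le u_k\le\sqrt\rho$. For each $b\in[32,\kappa/2]$, some sensing position $u'$ satisfies $|u'-u_k|+b/u'\le\rho\sqrt{2b}$, so $\sqrt b\in[u'/(3\rho),2\rho u']$. These $\ell$ intervals cover $[\sqrt{32},\sqrt{\kappa/2}]$, which forces $(6\rho^2)^\ell\ge\sqrt\kappa/8$. Theorem 3 gives all three claims. ∎

## VII. Conclusion

We determined the minimum training time of UAV-assisted FEEL, and the minimax error of every sensing schedule, up to logarithmic factors. Both follow from a square-root relation between samples and communication that must hold at every time scale.

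The lower bounds are worst-case statements for first-order access in high dimension. We have not removed the logarithmic gaps, and we have not treated accuracies outside (4), asynchronous uploads, or time-varying bandwidths.

## Appendix A: Proofs of Theorem 1 and Lemma 1

### A. Proof of Theorem 1

Write $g_t=\nabla F(x_t)$, $\Delta_t=F(x_t)-F(w_*)$ and $\tilde z_t=2z_{t-1}-z_{t-2}$. For an edge $I=(s,t)$, put
$$H_I=F(x_s)-F(x_t)-\langle g_t,x_s-x_t\rangle\ge0,\qquad \zeta_I=\|z_t-z_s\|.$$
Let $H=\sum_I\mathbb EH_I$ and $Z^2=\sum_I\mathbb E\zeta_I^2$.

*1) The two updates.* The $x$-update says that $x_t+\lambda\sum_{s\in P(t)}(x_t-x_s)=\tilde z_t$. By convexity,
$$\Delta_t+\lambda\sum_{s\in P(t)}\big(\Delta_t-\Delta_s+H_{(s,t)}\big)\le\langle g_t,\tilde z_t-w_*\rangle .$$
Summing over $t$, the differences telescope along each of the $h$ levels:
$$\sum_t\Delta_t+\lambda h(\Delta_N-\Delta_0)+\lambda\sum_IH_I\le\sum_t\langle g_t,\tilde z_t-w_*\rangle.\tag{5}$$

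The optimality condition for $z_t$ gives
$$\langle\hat g_t,z_t-w_*\rangle\le\frac\mu{16}\big(\|x_0-w_*\|^2-\|z_t-w_*\|^2\big)+\frac{\mu\lambda}2\sum_{s\in P(t)}\big(\|z_s-w_*\|^2-\|z_t-w_*\|^2-\zeta_{(s,t)}^2\big).$$
Telescoping again and using $\frac\mu2\|x_0-w_*\|^2\le\Delta_0$, we get
$$\sum_t\langle\hat g_t,z_t-w_*\rangle\le\Big(\frac N8+\lambda h\Big)\Delta_0-\frac\mu{16}\sum_t\|z_t-w_*\|^2-\frac{\mu\lambda}2\sum_I\zeta_I^2.\tag{6}$$

The right side of (5) equals the left side of (6) plus
$$\sum_t\langle g_t,\tilde z_t-z_t\rangle+\sum_t\langle g_t-\hat g_t,z_t-w_*\rangle.\tag{7}$$

*2) The first sum in (7).* With $g_{N+1}:=0$, summation by parts turns it into $\sum_t\langle g_{t+1}-g_t,z_t-z_{t-1}\rangle$. Smooth convexity gives $\|g_{t+1}-g_t\|^2\le2LH_{(t,t+1)}$ for $t<N$, and $\|g_N\|^2\le2L\Delta_N$. So its expectation is at most $\sqrt{2L(H+\mathbb E\Delta_N)}\,Z$.

*3) The second sum in (7).* Write $\hat g_t-g_t=e_0+\sum_{I\in W(t)}e_I$, where $e_0=\hat g_0-g_0$ and $e_{(s',s)}=\hat d_{(s',s)}-(g_s-g_{s'})$. The first error satisfies
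$$|\langle e_0,z_t-w_*\rangle|\le\frac\mu{16}\|z_t-w_*\|^2+\frac4\mu\|e_0\|^2.\tag{8}$$

Let $I=(s',s)$ have level $j$. Its samples are independent of $(x_{s'},x_s,z_{s'})$, so $\mathbb E\langle e_I,z_{s'}-w_*\rangle=0$. Applying smooth convexity to each loss and averaging gives
$$\mathbb E\|e_I\|^2\le\frac{2L\,\mathbb EH_I}{Kb_j}\le2L\,4^{-j}\,\mathbb EH_I .$$
By (2), the expected contribution of $e_I$ to (7) is at most $\mathbb E[2^j\|e_I\|Y_I]$, where
$$Y_I=2^{-j}\sum_{s\le t<s+4\cdot2^j,\ t\le N}\|z_t-z_{s'}\|.$$

We claim that $\sum_IY_I^2\le17^2\sum_I\zeta_I^2$. Join $s'$ to $2^j\lfloor t/2^j\rfloor$ by level-$j$ edges, and continue to $t$ according to its binary expansion. As $t$ varies:

- Four consecutive level-$j$ edges occur, at most $4\cdot2^j$, $3\cdot2^j$, $2\cdot2^j$ and $2^j$ times respectively.
- For $i<j$, at most $2^{j-i+1}$ edges of level $i$ occur, each at most $2^i$ times. A given level-$i$ edge arises in this way for at most four level-$j$ edges $I$.

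Let $Y_{(j)}$ and $\zeta_{(j)}$ be the Euclidean norms of $(Y_I)$ and $(\zeta_I)$ over level $j$. The triangle and Cauchy–Schwarz inequalities give
$$Y_{(j)}\le10\,\zeta_{(j)}+2\sqrt2\sum_{i<j}2^{-(j-i)/2}\zeta_{(i)} .$$
The coefficients sum to less than 17, so Young's convolution inequality proves the claim. Hence the edge errors contribute at most $17\sqrt{2LH}\,Z$ in expectation.

*4) Conclusion.* Put $X=H+\mathbb E\Delta_N$. Combining (5)–(8) with these bounds,
$$\sum_t\mathbb E\Delta_t+\lambda X+\frac{\mu\lambda}2Z^2\le\Big(\frac N8+2\lambda h\Big)\Delta_0+\frac{4Nv}\mu+18\sqrt{2LX}\,Z .$$
Since $\lambda X+\frac{\mu\lambda}2Z^2\ge\lambda\sqrt{2\mu X}\,Z=18\sqrt{2LX}\,Z$, the last term is absorbed. Divide by $N\ge16\lambda h$ and use convexity. ∎

### B. Proof of Lemma 1

We have $Km/64<4^{j_0}\le Km/16$, and $2^{j_0}\le m/16$ because $m\ge16K$. In an aligned window of $2^{j_0}$ ticks, the requests of levels at most $j_0$ need at most
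$$\sum_{j\le j_0}2^{j_0-j}\Big(1+\frac{4^j}K\Big)\le2^{j_0+1}+\frac{2\cdot4^{j_0}}K\le\frac m4$$
samples.

Label arriving samples alternately odd and even. A level-$j$ window with $j\ge j_0$ contains at least $32\cdot4^j/K-1\ge\max\{m/4,b_j\}$ of each kind.

Odd samples are stored unqueried, up to the number needed for the low-level requests of the next window of $2^{j_0}$ ticks. The initial samples serve the first window. Each even sample is applied on arrival to all unfinished higher-level requests, and is then discarded. At most $m/2+1$ samples need to be held at once. ∎

## Appendix B: Hard Instances

### A. Construction

A *chain* is a list of links $i=1,\dots,J$. Link $i$ has a nonempty set $A_i$ of owner UAVs and a probability $p_i\in(0,1]$. Put
$$s_i=\sqrt{\frac K{p_i|A_i|}}\ge1,\qquad S=\sum_is_i,\qquad s_{J+1}=0 .$$
A sample of UAV $k$ is a vector of independent bits $\xi_i$, with $\Pr[\xi_i=1]=p_i\mathbf 1\{k\in A_i\}$. The fleet average of $\mathbb E\xi_i$ is $s_i^{-2}$.

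Fix $a,D,\eta>0$ and orthonormal vectors $v_1,\dots,v_J$. Define
$$c_i^2=\frac{D^2(s_i+s_{i+1})}{2S},\qquad y_0=1,\qquad y_i=\frac{\langle v_i,w\rangle}{c_i},\qquad\omega=\eta\sqrt{1+\|w\|^2}.$$
Let $\phi_i(t)=0$ for $t\le0$, and $\phi_i'(t)=a\min\{St/s_i,1\}$ for $t\ge0$. The loss is
$$f(w;\xi)=\sum_i\xi_is_i^2\,\phi_i(y_{i-1}-y_i-\omega)+a\Big(1+\sum_is_i^2\Big)\omega .$$

**Lemma 2.** *Each loss is convex and nonnegative, and $F(w)\ge a/2$ whenever $y_J\le\omega$. Moreover, up to errors that vanish as $\eta\to0$, uniformly in $d$:*

1. *each loss is $4aS^2/D^2$-smooth;*
2. *$\frac1K\sum_k\mathbb E_{\mathcal P_k}G(\xi)^2\le4a^2S^2/D^2$;*
3. *$F(0)\le a$ and $\min_{\|w\|\le D}F(w)=0$.*

*Proof.* The map $(t,r)\mapsto\phi_i(t-r)+ar$ is convex and nondecreasing in $r$. Since $\omega$ is convex in $w$, each loss is convex.

Next, $\phi_i(t)\ge a(t-s_i/(2S))$. Summing over the links gives
$$F(w)\ge a\big(\tfrac12-y_J-J\omega\big)+a(1+J)\omega,$$
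which is at least $a/2$ when $y_J\le\omega$.

The gradient and Hessian of $\omega$ have norm at most $\eta$, and $\phi_i',\phi_i''$ are bounded. So $\omega$ changes the remaining estimates by $O(\eta)$, and we compute them at $\eta=0$.

We have $s_i^2\phi_i''\le aSs_i$. The second derivative in a unit direction $e$ is therefore at most
$$2aS\sum_i(s_i+s_{i+1})\frac{\langle v_i,e\rangle^2}{c_i^2}\le\frac{4aS^2}{D^2}.$$
Since $0\le\phi_i'\le a$,
$$G(\xi)^2\le a^2\sum_i\frac{\xi_is_i^4+\xi_{i+1}s_{i+1}^4}{c_i^2}.$$
Its fleet average is at most $a^2\sum_i(s_i^2+s_{i+1}^2)/c_i^2\le4a^2S^2/D^2$.

Finally, $F(0)=\phi_1(1)\le a$. The point $\sum_ic_iv_i$ has norm at most $D$ and value $0$. ∎

### B. The Idealized Run

Choose the frame $(v_i)$ uniformly at random. In the *idealized run*, each node has a *frontier*, initially 1. A query by a UAV with frontier $i$ is answered with the terms $\phi_{i'}$, $i'>i$, deleted. If the queried sample has $\xi_i=1$, the UAV *crosses* link $i$ and its frontier becomes $i+1$. At the end of each round, all frontiers, including the server's, are raised to their maximum. The chain is *completed* when the server's frontier is $J+1$.

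**Lemma 3.** *Fix the chain, $a$, $D$, $\eta$ and a bound on the number of queries. As $d\to\infty$, uniformly over policies, the following hold with probability tending to 1. The true and idealized runs coincide, and $F(\hat w)\ge a/2$ unless the chain is completed.*

*Proof.* Fix $i$. Simulate the idealized run through the first round in which link $i$ is crossed, stopping each UAV just before it receives an answer that crosses this link. The simulation never uses $v_i,\dots,v_J$. It produces every query, and any output, made at a frontier at most $i$.

For each such point $w$, the vector $v_i$ is conditionally uniform on the unit sphere orthogonal to $v_1,\dots,v_{i-1}$. So the conditional mean of $\langle v_i,w\rangle^2$ is at most $\|w\|^2/(d-J)$.

By Markov's inequality and a union bound, with probability tending to 1 we have $|y_i|\le\omega/2$ at all these points, for all $i$. On this event every deleted term has a nonpositive argument, so its value and gradient vanish and the runs agree. If the chain is not completed, the output has $y_J\le\omega$, and Lemma 2 applies. ∎

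A *gate* is a pair of consecutive links with $p_i=1$, owned by complementary sets of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. It adds at most $2\sqrt3$ to $S$. The idealized run has two properties that follow from its definition.

- **(G)** No UAV can cross both links of a gate. So the common frontier cannot pass both in one round.
- **(B)** Until some frontier reaches link $i$, the run does not depend on the bits $\xi_i$ of any sample. This includes the choice of which samples to store.

## Appendix C: Proof of Theorem 2

### A. Lower Bound

Take an optimal partition in (3). Split every block of cost $t-s$ into single rounds. There are at most $\Lambda$ blocks.

Build one segment of the chain for each block, in order. For a single round, use a gate. Any other block has cost $\sqrt{K(m+b)}$, where $b$ counts the samples of some UAV $k$ in its interior rounds. For this block, use $\rho=\lceil\log(2\Lambda)\rceil$ links owned by $\{k\}$ with probability $1/(2(m+b))$, followed by a gate. Then $S\le C\Lambda\log(2\Lambda)$.

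Suppose that, when a block begins, no query has been made at a frontier in its segment or beyond. For a single round, (G) keeps the frontier from passing the segment.

For a longer block, UAV $k$ has access to at most $m+b$ samples before the block's last round. By (B), their bits for this segment are independent of the past. The probability that each of the $\rho$ rare links has a 1 among them is at most $2^{-\rho}$. If this does not happen, the gate has not been reached when the last round begins, and (G) again keeps the frontier from passing the segment.

By induction and a union bound, the chain is completed with probability at most $\Lambda2^{-\rho}\le1/2$. Take $a=GD/(3S)$, then $\eta$ small, then $d$ large. Lemmas 2 and 3 give an admissible instance with expected error at least $a/5$.

### B. Upper Bound

Let $\Lambda(r)$ be the effective length of the first $r$ rounds. Then $\Lambda(t)\le\Lambda(s)+\operatorname{cost}(s,t)$, and in particular $\Lambda(r)\le\Lambda(r-1)+1$.

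Let $r_i$ be the first round with $\Lambda(r_i)\ge13i$, and let $r_0=0$. Tick $i$ consists of the rounds in $(r_{i-1},r_i]$, of which only the last upload is used. There are at least $\lfloor\Lambda/13\rfloor$ ticks.

If a UAV senses $b$ samples in $2^j$ consecutive ticks, then $\sqrt{K(m+b)}\ge13\cdot2^j-1\ge12\cdot2^j$. For $j\ge j_0$ we have $Km<64\cdot4^j$, so $Kb\ge64\cdot4^j$. Thus Lemma 1 applies.

Fix $\epsilon\le GD$. Replace each loss by its $(G^2/\epsilon)$-smooth Moreau envelope plus $\frac\mu2\|w\|^2$, with $\mu=\epsilon/D^2$. The new objective $\tilde F$ satisfies
$$F-\frac\epsilon2\le\tilde F\le F+\frac\mu2\|w\|^2,\qquad\kappa=1+\Big(\frac{GD}\epsilon\Big)^2,\qquad\tilde F(0)-\min\tilde F\le\frac{G^2}{2\mu}\le\kappa\epsilon .$$

Precede each epoch by $2N$ idle ticks. At the $N$th of them, make a level-$h$ request and use it to form $\hat g_0$. Then $v\le G^2/N^2$, so $4v/\mu\le\epsilon/4$.

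By Theorem 1, $O(\log\kappa)$ epochs give error $\epsilon$ on $\tilde F$, and hence error $2\epsilon$ on $F$. They take $O(\sqrt\kappa\log^2\kappa)$ ticks. This fits the schedule for $\epsilon=CGD\log^2(2\Lambda)/\Lambda$. If that value exceeds $GD$, output $0$ instead.

It remains to evaluate the envelope gradients. Running $Q$ subgradient steps on the strongly convex proximal problem gives each one within $O(G(\xi)/\sqrt Q)$. The algorithm is a finite composition of Lipschitz maps whose constants do not depend on $d$. The effect of these errors therefore vanishes as $Q\to\infty$. ∎

## Appendix D: Proof of Theorem 3

### A. Upper Bound

Take a feasible point of P1 with value at most $2\mathcal T$. By using less storage if necessary, assume $m\le\kappa/K$. The function $\tau_k(u,b)$ is nondecreasing in $b$, and $\tau_k(u,b)/b$ is nonincreasing. Together with $n_k\ge\kappa/K$, this gives
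$$\tau_k(u_k,b)\le C\mathcal T\Big(\sqrt{\frac{Kb}\kappa}+\frac{Kb}\kappa\Big)\qquad\text{for all }b\ge m .$$

An excursion for $b$ samples has mean duration $O(\tau_k(u_k,b))$. Its standard deviation is at most $b^{-1/2}$ times its mean. Every excursion has $b\ge K$, so the expected duration of the longest of $K$ simultaneous excursions is at most twice the largest mean.

The expected time of an epoch has four parts.

- The opening excursion and its queries take $O(\mathcal T)$.
- The uploads take $O(N\mathcal T/\sqrt\kappa)$.
- The other excursions take
$$O\Big(\mathcal T\sum_{j\le h}\frac N{2^j}\Big(\frac{2^j}{\sqrt\kappa}+\frac{4^j}\kappa\Big)\Big)=O(\mathcal T\log^2\kappa).$$
- The other queries follow the same schedule on every UAV and number at most $2\sum_{j<h}Nb_j/2^j=O(N^2/K)$. They take $O(\mathcal T\log^2\kappa)$, because $T_1\kappa/K\le n_kT_0\le2\mathcal T$.

Abandon an epoch if it exceeds eight times this bound. The UAVs then return and upload a flag, and the server keeps its previous model. Each epoch now takes time $O(\mathcal T\log^2\kappa)$ with certainty. Abandonment has probability at most $1/8$ and is independent of the sample values.

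Algorithm 2 meets the condition of Lemma 1, and $v\le\mu\epsilon/16$. By Theorem 1, an epoch takes an expected gap $\Delta'$ to at most $\frac38\Delta'+\frac\epsilon4$. Hence $O(\log(\Delta/\epsilon))$ epochs suffice.

### B. Lower Bound

Suppose a deadline $T$ is achievable. Each UAV makes at most $T/T_1$ queries. Choose $\eta$ small and then $d$ large enough for Lemma 3 on the $K$ chains below, and fix a successful policy in that dimension. Idealized runs are also stopped at time $T$.

Let $B_k$ be the policy's bandwidths, and let $\mathcal R_k$ be the set of positions within distance $VT$ of UAV $k$'s start. We construct a feasible point of P1 with value $O(T\log\kappa)$.

*1) Sample sizes.* UAV $k$ obtains at most $\bar n_k=(T/T_0)\sup_{\mathcal R_k}q_k$ samples in expectation. Let $\Sigma=\sum_k\sigma_k^2/\bar n_k$. Consider the two instances
$$f(w;\xi)=\frac\mu2\|w\|^2-\xi w_1,\qquad\mathcal P_k=\mathcal N\Big(\pm\frac{4K\sqrt{\mu\epsilon}}{\Sigma}\cdot\frac{\sigma_k^2}{\bar n_k},\ \sigma_k^2\Big).$$
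Both have initial gap $8\epsilon$, and an output whose first coordinate has the wrong sign has gap at least $8\epsilon$. So the policy identifies the sign with probability at least $7/8$.

By Pinsker's inequality, the relative entropy between the two runs exceeds one nat. By the chain rule, it is at most $32K^2\mu\epsilon/\Sigma$. Therefore $n_k=32\bar n_k$ is feasible in P1. The argument holds for any positive upper bounds in place of the $\bar n_k$, so it also rules out $\bar n_k=0$. From (1),
$$\tau_k(u,n_k)\le34T\qquad\text{for all }u\in\mathcal R_k.\tag{9}$$

*2) A position that is good at all scales.* Fix $k$. Put
$$M=\Big\lfloor\frac{\sqrt\kappa}{80\log\kappa}\Big\rfloor,\qquad\mathcal J=\{j:Km\le4^j\le M^2\},$$
and suppose first that $M\ge1$. With $\theta=8T/M$, we claim that some $u_k\in\mathcal R_k$ satisfies
$$U_k(u_k,B_k)\le\theta,\qquad\tau_k(u_k,4^j/K)\le2^j\theta\quad\text{for all }j\in\mathcal J.\tag{10}$$

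Build a chain with segments $\beta=1,\dots,2M+3$. Segment $\beta$ starts with a gate. It then has one link for each $j\in\mathcal J$ with $2^j\mid\beta$, owned by $\{k\}$ and with probability $K/(16\cdot4^j)$. Such a link has $s_i=4\cdot2^j$. Hence
$$S\le(2M+3)(2\sqrt3+4|\mathcal J|)\le20M\log\kappa\le\sqrt\kappa/4 .$$

Take $a=16\epsilon$ and $D^2=8\epsilon/\mu$, and add $\frac\mu2\|w\|^2$ to every loss. By Lemma 2, up to vanishing errors, the smoothness is at most $\mu+L/2$, each variance is at most $8KL\epsilon$, and the initial gap is at most $16\epsilon$. By (4), the instance is admissible.

The minimum value is at most $4\epsilon+o(1)$. By Lemma 3, failing to complete the chain leaves a value of at least $8\epsilon$, except with vanishing probability. So the idealized run completes the chain with probability at least $3/4-o(1)$.

By (G), the frontier advances by at most one segment per round. For $\beta\ge2$, let $r_\beta$ be the first round that ends with the frontier in segment $\beta$, and let $t_\beta$ be the time at which this round starts. Let $u(\beta)$ be a position visited during UAV $k$'s upload in that round, chosen so that the upload lasts at least $U_k(u(\beta),B_k)$.

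Suppose that no position satisfies (10). For each $\beta\in\{2,\dots,M+1\}$ that is reached, there are two cases.

- **Slow upload.** If $U_k(u(\beta),B_k)>\theta$, set $\ell_\beta=1$.
- **Slow fetch.** Otherwise, take the least $j\in\mathcal J$ with $\tau_k(u(\beta),b)>2^j\theta$, where $b=4^j/K\ge m$. Let $\beta'$ be the first multiple of $2^j$ after $\beta$, and set $\ell_\beta=\beta'+2-\beta\le2^{j+1}$.

In the second case, define the *exposure* as the sum of the success probabilities of UAV $k$'s attempts after round $r_\beta$. Call $\beta$ *lucky* if the level-$j$ link of segment $\beta'$ is crossed while the exposure is at most $b$.

To bound the probability of this, condition on the run through round $r_\beta$. Compare it with the run in which all bits of that link are zero. The two agree until the link is crossed. In the second run, consider the samples stored after round $r_\beta$ and those obtained with exposure at most $b$. Their expected number is at most $m+b\le2b$, and by (B) their selection is independent of the bits. So $\beta$ is lucky with probability at most $2b\cdot K/(16\cdot4^j)=1/8$.

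If the chain is completed and $\beta$ is not lucky, then
$$t_{\beta+\ell_\beta}-t_\beta>\ell_\beta\,\theta/4.\tag{11}$$
This is immediate for a slow upload. For a slow fetch, let $\delta$ be the left side. The link is crossed in this period, so at most $\delta/T_0$ attempts accumulate exposure greater than $b$. One of them is made at a position $u'$ with $q_k(u')\ge bT_0/\delta$ and $\|u'-u(\beta)\|\le V\delta$. Thus $2^j\theta<\tau_k(u(\beta),b)\le2\delta$, which gives (11).

By Markov's inequality, with probability at least $3/4$, at least $M/2$ of the indices are not lucky. With positive probability this happens and the chain is also completed. On that event, repeatedly take the least uncovered index $\beta$ that is not lucky, and cover $[\beta,\beta+\ell_\beta)$. These intervals are disjoint and have total length at least $M/2$. Summing (11) gives $T>M\theta/8=T$, a contradiction. This proves (10).

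*3) The value of P1.* By (10), the first term of P1 is at most $\sqrt\kappa\,\theta=O(T\log\kappa)$. By (9), the third is at most $34T$.

For $m\le b\le\kappa/K$, choose $j$ with $\sqrt{Kb}\le2^j<2\sqrt{Kb}$. If $2^j\le M$, then $j\in\mathcal J$, and (10) gives
$$\sqrt{\frac\kappa{Kb}}\ \tau_k(u_k,b)\le2\sqrt\kappa\,\theta=O(T\log\kappa).$$
Otherwise, $\sqrt{\kappa/(Kb)}<2\sqrt\kappa/M=O(\log\kappa)$. Since $b\le n_k$, inequality (9) gives the same bound.

Finally, suppose $M=0$, so that $\sqrt\kappa=O(\log\kappa)$. By step 1, some run contains an upload by every UAV. Hence some $u_k\in\mathcal R_k$ has $U_k(u_k,B_k)\le T$, and (9) bounds the other two terms.

In all cases, $\mathcal T\le CT\log\kappa$. ∎
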